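# Blockwise Mixed Membership Models with Patient-Specific Block Structures: A Bell Number Threshold and Identifiable Change Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The blockwise mixed membership model (BM³) divides symptoms and visits into blocks that share a latent label. Its identifiability theory assumes one block structure for all subjects, whereas its application to Parkinson's disease lets that structure vary across latent subpopulations. We determine how much of this heterogeneity can be learned. Under a three-view condition, two models with $K$ extreme profiles and the same data distribution coincide whenever they contain fewer than $B_{K+1}$ block structures in total, where $B_{K+1}$ is the Bell number. The structures may be arbitrary, and the responses may be discrete or continuous. The bound is attained when the Dirichlet concentration is known. When enough blocks are common to all subjects, the exact threshold is $(K+1)!$ for every Dirichlet parameter. Contiguity can remove the threshold altogether: the joint law of patient-specific change points is identifiable with any number of subpopulations, and for connected blocks on a planar layout four profiles suffice while three do not. Finally, one estimator recovers the number of profiles and all block structures, with a sample size that is logarithmic in the number of measurements and has the optimal exponent in the signal strength.

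## 1 Introduction

### 1.1 Background

Patients with Parkinson's disease differ in which symptoms worsen together and in when they worsen. Kang and Gu (2024) proposed the BM³ to describe such data, building on the dimension-grouped model of Gu, Erosheva, Xu and Dunson (2023). The table of symptoms by visits is cut into blocks, and each block of each patient is assigned to one of $K$ extreme profiles.

Both papers prove identifiability when all subjects share one block structure. The model that Kang and Gu fit to the Parkinson's Progression Markers Initiative (PPMI) data is richer. It has latent subpopulations with their own cut-points, and the finding of faster and slower progressors rests on this feature. Their theorems do not cover it. This paper asks when the *distribution* of block structures across patients is determined by the data.

### 1.2 Challenges When the Block Structure Varies

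There are three obstacles. First, separate blocks can receive the same label by chance, and mixing can turn this into an exact ambiguity. Consider three sets of symptoms and two profiles with a symmetric Dirichlet law. In one population, two thirds of the patients have three separate blocks and one third have a single block. In another, three equally large subpopulations each join a different pair of the sets. The two data distributions are identical.

Second, the usual proof applies Kruskal's theorem inside each block. When the partition is random, a set of measurements may be a block for some patients and not for others.

Third, the measurement distributions, the Dirichlet parameter and the number of profiles are unknown. Weak dependence between two symptoms could reflect either noisy measurement or rare co-membership.

### 1.3 Contributions

The central result is that any linear relation among the label distributions of distinct block structures has at least $B_{K+1}$ terms. This holds for every Dirichlet parameter and every number of measurements (Theorem 3). Combined with a stable reconstruction of the other parameters, it gives identifiability of the whole model (Theorem 1) and matching counterexamples (Theorem 2). Theorem 4 treats connected blocks, Corollary 1 covers the model fitted to PPMI under complete follow-up, and Theorem 5 gives finite-sample guarantees.

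With a non-random membership vector and two profiles, the latent labels form the generalized divide and color model of Steif and Tykesson (2019). They determined the number of points at which the partition law stops being identifiable, and they treated interval partitions of the line. The example above is the Dirichlet version of one of theirs. Forsström and Steif (2021) studied the rank of the associated linear map. Our question concerns the sparsest vector in its kernel, for any number of profiles.

For non-random uniform memberships, the Bell bound can be obtained by Möbius inversion, as in the theory of null designs (Frankl and Pach, 1983). That argument relies on all labelings compatible with a partition being equally likely, which fails here. Our factorial bound is an analogue for set partitions of the theorem of Draisma, Kahle and Wiersig (2023) on short polynomials vanishing on low-rank matrices, and it follows their inductive scheme. The halving argument and parity construction behind Theorem 5 are adapted from Mao and Wu (2022), who study mixtures of rankings. Our use of second and third moments is in the spirit of Anandkumar et al. (2012).

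Section 2 defines the model, Section 3 treats identifiability, and Section 4 treats estimation. Section 5 returns to PPMI and Section 6 concludes. All proofs are in the Supplementary Material.

## 2 Blockwise Mixed Membership Model with Patient-Specific Blocks

### 2.1 Notation and Setup

Write $[m]=\{1,\dots,m\}$. Each subject has observations $y_v$ indexed by a set $V$ of size $N$. In a longitudinal study $V=[p]\times[T]$. The sample space of each $y_v$ is arbitrary. The norm $\|\cdot\|$ of a signed measure is its total variation, which is the $\ell_1$ norm in the discrete case.

Let $\Pi(I)$ be the set of partitions of a finite set $I$, and let $B_m=|\Pi([m])|$. Thus $B_3,B_4,B_5,B_6=5,15,52,203$. We write $u\sim v$ when $u$ and $v$ lie in the same block. For $c:\Pi(I)\to\mathbb R$ and $S\subseteq I$, let $c|_S$ be the push-forward of $c$ under restriction of partitions to $S$.

### 2.2 Random Block Structure

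Let $K\ge2$, $\alpha\in(0,\infty)^K$, $\alpha_0=\sum_k\alpha_k$ and $\eta=\alpha/\alpha_0$. Subjects are generated independently as follows.

1. Draw a block structure $\sigma$ from a law $w$ on $\Pi(V)$.
2. Independently draw $\pi\sim\mathrm{Dirichlet}(\alpha)$.
3. Give each block of $\sigma$ an independent label from $\pi$. Let $z_v$ be the label of the block containing $v$.
4. Draw $y_v\sim\lambda_{v,z_v}$, independently over $v$.

The parameter is $\theta=(K,\alpha,\Lambda,w)$ with $\Lambda=(\lambda_{v,k})$, and $P_\theta$ is the law of $(y_v)_{v\in V}$. The number of subpopulations is $C=|\operatorname{supp}w|$. The ordinary BM³ has $C=1$. As described in Section 2.3 of Kang and Gu (2024), subpopulations differ in their block structures.

The label distributions given $\sigma$ are

$$
Q_\sigma(z\mid\pi)=\mathbb 1\{z\text{ is constant on each block of }\sigma\}\prod_{A\in\sigma}\pi_{z_A},
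\qquad Q^\alpha_\sigma(z)=\mathbb E\,Q_\sigma(z\mid\pi).
$$

### 2.3 Conditions on the Parameters

Call $v\neq u$ a *companion* of $u$ if $w(u\sim v)=1$. A parameter is *admissible* if it satisfies the following.

**(A1)** For each $v$, the measures $\lambda_{v,1},\dots,\lambda_{v,K}$ are linearly independent.

**(A2)** Each observation has at least two companions.

**(A3)** Either (a) $\alpha_0$ is a known constant, or (b) $w(u\sim v)=0$ for some pair $u,v$.

The same version of (A3) is imposed on all parameters being compared. The companions in (A2) and the pair in (A3b) need not be known.

Conditions (A1) and (A2) form a three-view condition. Condition (A1) is stronger than the Khatri–Rao condition available for $C=1$, but an observation may be a bundle of items known to share a block. Condition (A3b) holds whenever two symptom groups are never merged.

Some form of (A3) is needed. A two-block model with parameter $\alpha_0\eta$ has the same law as a mixture of the two-block and one-block models with parameter $\alpha_0'\eta$, for any $\alpha_0'>\alpha_0$. The one-block weight is $(\alpha_0'-\alpha_0)/\{\alpha_0'(1+\alpha_0)\}$.

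## 3 Model Identifiability

### 3.1 Arbitrary Block Structures

**Definition 1.** Write $\theta\equiv\theta'$ if $K=K'$, $w=w'$, and $(\alpha,\Lambda)=(\alpha',\Lambda')$ after one permutation of the profiles. A *common block* of $\theta$ is a set that is a block of every partition in $\operatorname{supp}w$.

**Theorem 1 (Strict Identifiability).** *Let $\theta,\theta'$ be admissible, with $C$ and $C'$ subpopulations, and suppose $P_\theta=P_{\theta'}$. Then $\theta\equiv\theta'$ in each of the following cases.*

*(i) $C+C'<B_{K+1}$.*

*(ii) $C+C'<(K+1)!$, and $\theta$ has at least $2\log_2\{(K+1)!\}$ common blocks.*

No restriction is placed on the shapes of the blocks or on the weights, and $K'=K$ is part of the conclusion. Since the sample spaces are arbitrary, the theorem also answers, under (A1)–(A3), the question of Kang and Gu (2024) about continuous responses.

**Theorem 2 (Sharpness).** *Let $K\ge2$. In each case below, for a suitable $V$ and any $\Lambda$ satisfying (A1), there are admissible $\theta\not\equiv\theta'$ with the same $(K,\alpha,\Lambda)$ and $P_\theta=P_{\theta'}$.*

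*(i) Under (A3a), for every $\alpha$ with equal entries, with $C+C'=B_{K+1}$.*

*(ii) Under (A3b), for $\alpha=(1,\dots,1)$, with $C+C'=B_{K+2}$.*

*(iii) Under either version of (A3), for every $\alpha$ and any prescribed number of common blocks, with $C=C'=(K+1)!/2$.*

Thus Theorem 1(i) is exact for known concentration, and is within one step of the Bell sequence otherwise. Theorem 1(ii) is exact for every $\alpha$. In all cases the first failure occurs at $\exp\{(1+o(1))K\log K\}$ subpopulations.

Both theorems come from the following result. A *relation* for $\alpha$ is a nonzero $c:\Pi(I)\to\mathbb R$ with $\sum_\sigma c_\sigma Q^\alpha_\sigma=0$. A *universal relation* is a nonzero $c$ with $\sum_\sigma c_\sigma Q_\sigma(\cdot\mid\pi)=0$ for every probability vector $\pi$.

**Theorem 3 (Shortest Relations).** *Let $K\ge1$ and let $I$ be any finite set.*

*(i) For every $\alpha\in(0,\infty)^K$, each relation has at least $B_{K+1}$ nonzero terms.*

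*(ii) Each universal relation has at least $(K+1)!$ nonzero terms.*

### 3.2 Connected Blocks and Change Points

Clinical blocks are usually contiguous. Divide $V$ into *sites* of at least three observations each, and let $\Gamma$ be a graph on the sites. A model is *$\Gamma$-connected* if every block of every subpopulation is the union of a connected set of sites.

**Theorem 4 (Connected Blocks).**

*(i) Suppose every minor of $\Gamma$ is $K$-colorable. If $\theta,\theta'$ are admissible and $\Gamma$-connected, $\theta$ has $K$ profiles, and $P_\theta=P_{\theta'}$, then $\theta\equiv\theta'$, whatever $C$ and $C'$ are. This applies to forests for $K\ge2$ and to planar graphs for $K\ge4$.*

*(ii) Let $\Gamma$ be a grid with at least three rows and sufficiently many columns. For $K\le3$, the conclusion of (i) fails for every $\alpha$, under either version of (A3).*

*(iii) Let $\Gamma$ be connected, let $K\le5$, and assume (A3a). The conclusion of (i) holds if and only if $\Gamma$ does not have the complete graph on $K+1$ vertices as a minor.*

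A *change-point model* divides the symptoms into $G\ge2$ groups of at least three symptoms each. Every patient has a set of cut-points $H_g\subseteq[T-1]$ for each group $g$. The blocks are the products of a group with one of its resulting periods.

**Corollary 1 (Patient-Specific Change Points).** *Among change-point models satisfying (A1), the data distribution determines $K$, $G$, the symptom groups, the entire joint law of $(H_1,\dots,H_G)$, and $(\alpha,\Lambda)$ up to a permutation of the profiles.*

The number of periods may vary between patients, and the cut-points of different groups may be arbitrarily dependent. In particular, the proportion of patients whose tremor cut-point precedes their autonomic cut-point is identifiable.

## 4 Estimation and Model Selection

Say that $\Lambda$ is *$\delta$-separated* if

$$
\Big\|\sum_kx_k\lambda_{v,k}\Big\|\ge\delta\|x\|_1\qquad\text{for all }v\in V,\ x\in\mathbb R^K .
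$$

Fix integers $\bar K,\bar C\ge2$ and numbers $a\in(0,1]$, $\delta\in(0,1/4]$. Let $\Theta$ consist of the $\delta$-separated parameters satisfying (A2) and (A3b), with

$$
K\le\bar K,\qquad \alpha\in[a,1/a]^K,\qquad C\le\bar C,\qquad 2C<B_{K+1}.
$$

Write $P_S$ for the marginal of $P$ on $S$, and put

$$
q=2\lfloor\log_2\bar C\rfloor+2,\qquad \Delta_q(P,P')=\max_{|S|\le q}\|P_S-P'_S\|.
$$

Let $\ell(\theta,\theta')=1$ if $K\ne K'$. Otherwise let $\ell(\theta,\theta')$ be the minimum, over permutations of the profiles, of

$$
\|w-w'\|_1+\|\alpha-\alpha'\|_1+\max_{v,k}\|\lambda_{v,k}-\lambda'_{v,k}\|.
$$

For categorical data with $d$ categories, let $\widehat P$ be the empirical law of $n$ subjects. Let $\widehat\theta\in\Theta$ minimize $\Delta_q(\widehat P,P_\theta)$ to within $n^{-1/2}$.

**Theorem 5 (Finite-Sample Recovery).** *Below, $L$ denotes constants depending only on $(\bar K,\bar C,a)$, and also on $d$ in (ii) and (iii).*

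*(i) For all $\theta,\theta'\in\Theta$, we have $\ell(\theta,\theta')\le L\delta^{-q}\Delta_q(P_\theta,P_{\theta'})$.*

*(ii) For $\theta\in\Theta$ and $\gamma\in(0,1)$, with probability at least $1-\gamma$,*

$$
\ell(\widehat\theta,\theta)\le L\delta^{-q}\sqrt{\log(N/\gamma)/n}.
$$

*Suppose all nonzero weights of $w$ are at least $w_{\min}$ and this bound is below $w_{\min}/2$. Then, on the same event, $\widehat K=K$ and $\{\sigma:\widehat w(\sigma)>w_{\min}/2\}=\operatorname{supp}w$.*

*(iii) Suppose $N\ge3q+3$, and $2\bar C<B_{K+1}$ for some $K\le\min(\bar K,d)$. There are two members of $\Theta$ with the same $(K,\alpha,\Lambda)$, disjoint sets of block structures, and all nonzero weights at least $1/\bar C$, such that distinguishing them with both error probabilities at most $1/4$ requires $n\ge\delta^{-2q}/L$.*

For exact recovery with weights at least $1/\bar C$, the required sample size is therefore $\delta^{-4\lfloor\log_2\bar C\rfloor-4}$ up to a factor $\log N$. Each doubling of the number of subpopulations costs a factor $\delta^{-4}$.

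## 5 Consequences for the PPMI Analysis

The model selected by Kang and Gu (2024) has $K=3$ profiles, $G=4$ groups, $C=2$ subpopulations and four response categories. With these dimensions (A1) holds generically. Given complete follow-up and at least three symptoms per group, Corollary 1 identifies this model, and would do so with any number of subpopulations. If the symptom groups themselves vary between patients, Theorem 1 identifies admissible models with up to seven subpopulations.

Complete follow-up matters. Suppose each patient is seen only in a short time window chosen independently of the model. Take two groups and four cut-points $t_1,\dots,t_4$, no two of which fit in one window. The equal mixture of the cut-point pairs $(t_1,t_3)$ and $(t_2,t_4)$ has the same law in every window as the equal mixture of $(t_1,t_4)$ and $(t_2,t_3)$. So short windows need not reveal whether the same patients change early in both groups. This is relevant when visits are aligned by age.

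## 6 Discussion

The number of arbitrary block structures that can be separated grows superexponentially with the number of profiles. For contiguous blocks, a coloring condition on the layout replaces any limit on that number.

Three questions remain open. For a given asymmetric $\alpha$ without common blocks, we only place the threshold between $B_{K+1}$ and $(K+1)!$, and we do not know its generic value. We have not shown that $\widehat\theta$ can be computed in polynomial time. Finally, Theorem 4(iii) uses the proved cases of Hadwiger's conjecture. That conjecture is false in general (OpenAI, 2026), so the exact graph criterion for large $K$ needs another argument.

## Supplementary Material

We use two standard properties of $\pi\sim\mathrm{Dirichlet}(\alpha)$.

- The vector $(\pi_k/(1-\pi_1))_{k\ge2}$ is $\mathrm{Dirichlet}(\alpha_2,\dots,\alpha_K)$ and is independent of $\pi_1$.
- The ratio $\pi_1/(\pi_1+\pi_2)$ is $\mathrm{Beta}(\alpha_1,\alpha_2)$ and is independent of $(\pi_1+\pi_2,\pi_3,\dots,\pi_K)$, which is $\mathrm{Dirichlet}(\alpha_1+\alpha_2,\alpha_3,\dots,\alpha_K)$.

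A partition is *compatible* with $z$ if $z$ is constant on its blocks. This is equivalent to $Q^\alpha_\sigma(z)>0$. There is no relation on the empty set.

### S.1 Proof of Theorem 3(i)

For $0\le x\le K$, let $b(K,x)$ count the partitions of $\{0,\dots,K\}$ in which $0$ shares a block with none of $1,\dots,x$. Then

$$
b(K,0)=B_{K+1},\qquad b(K,K)=B_K,\qquad b(K,x)=b(K,x+1)+b(K-1,x)\quad(x<K).\tag{1}
$$

The recursion follows by asking whether $0\sim x+1$. Theorem 3(i) is the case $X=\emptyset$ of the next lemma.

**Lemma 1.** *Let $\alpha\in(0,\infty)^K$, $h\in I$, and $X\subseteq I\setminus\{h\}$ with $|X|=x\le K$. Let $c\ne0$ be supported on partitions in which the block of $h$ avoids $X$. Suppose*

$$
\sum_\sigma c_\sigma Q^\alpha_\sigma(z)=0\quad\text{whenever }z_h=1\text{ and }z_v\ne1\text{ for all }v\in X.\tag{2}
$$

*Then $|\operatorname{supp}c|\ge b(K,x)$.*

*Proof.* We use induction on $K$ and, for fixed $K$, on $|I\setminus X|$, for all $\alpha$ simultaneously. Let $K=1$. For $x=1$ the bound is $1$. For $x=0$, equation (2) says $\sum_\sigma c_\sigma=0$, so there are at least two terms. Now let $K\ge2$.

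*Case 1: $x=K$.* Among the blocks containing $h$ in $\operatorname{supp}c$, choose $A$ minimal under inclusion. Let $z$ equal $1$ on $A$ and take arbitrary values in $\{2,\dots,K\}$ elsewhere. Then (2) applies. By minimality, every compatible partition in the support has $A$ as a block. For a partition with block $A$,

$$
Q^\alpha_\sigma(z)=\mathbb E\{\pi_1(1-\pi_1)^{|\sigma|-1}\}\;Q^{(\alpha_2,\dots,\alpha_K)}_{\sigma\setminus\{A\}}(z_{I\setminus A}).
$$

After positive rescaling, these terms form a relation with $K-1$ labels. By induction there are at least $B_K=b(K,K)$ of them.

*Case 2: $x<K$, and some $j$ lies in the block of $h$ for some but not all partitions in the support.* Then $j\notin X\cup\{h\}$. Write $c=c^++c^-$, where $c^+$ collects the terms with $j\sim h$. Both parts are nonzero.

If $z_h=1$ and $z_j\ne1$, the terms of $c^+$ vanish. Hence $c^-$ satisfies (2) with $X\cup\{j\}$, and it has at least $b(K,x+1)$ terms.

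To treat $c^+$, merge labels $1$ and $2$ into one label, again called $1$. Denote the merged labeling by $\tilde z$. Given $\sigma$, its law is $Q^{\tilde\alpha}_\sigma$ with $\tilde\alpha=(\alpha_1+\alpha_2,\alpha_3,\dots,\alpha_K)$. The ratio $\beta=\pi_1/(\pi_1+\pi_2)$ is independent of $\tilde z$. Given $\beta$ and $\tilde z$, the blocks with merged label $1$ have original label $1$ independently with probability $\beta$.

Fix a merged labeling $\zeta$ with $\zeta_h=\zeta_j=1$ and $\zeta_v\ne1$ on $X$. The events

$$
E_r=\{\tilde z=\zeta,\ z_h=1,\ z_j=r\},\qquad r=1,2,
$$

consist of labelings to which (2) applies. Put $F^\pm=\sum_\sigma c^\pm_\sigma Q^{\tilde\alpha}_\sigma(\zeta)$. Summing (2) over $E_2$ and over $E_1$ gives

$$
\mathbb E\{\beta(1-\beta)\}\,F^-=0,\qquad \mathbb E(\beta)\,F^++\mathbb E(\beta^2)\,F^-=0 .
$$

Thus $F^+=0$. If instead $\zeta_h=1$ and $\zeta_j\ne1$, every term of $F^+$ vanishes. So $c^+$ satisfies (2) with $K-1$ labels and the same $X$. It has at least $b(K-1,x)$ terms, and (1) finishes this case.

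*Case 3: $x<K$, and the block of $h$ is the same set $A$ throughout the support.* Put $I'=I\setminus A$, which contains $X$. For $z$ equal to $1$ on $A$,

$$
Q^\alpha_\sigma(z)=\eta_1\,Q^{\alpha+e_1}_{\sigma\setminus\{A\}}(z_{I'}).
$$

Regard $c$ as a function on $\Pi(I')$. Then $\sum_\sigma c_\sigma Q^{\alpha+e_1}_\sigma(z)=0$ for every labeling $z$ of $I'$ that avoids label $1$ on $X$.

Suppose every block of every partition in the support meets $X$. Each partition then has at most $x\le K-1$ blocks. Choose $\sigma$ with no proper refinement in the support, and give its blocks distinct labels from $\{2,\dots,K\}$. It is the only compatible partition in the support, so $c_\sigma=0$, a contradiction.

Hence some partition in the support has a block avoiding $X$. Choose $h'$ in that block, and keep only the terms in which the block of $h'$ avoids $X$. The discarded terms vanish when $z_{h'}=1$ and $z$ avoids $1$ on $X$. The kept terms therefore satisfy (2) on $I'$, with $h'$ and $\alpha+e_1$. Since $|I'\setminus X|<|I\setminus X|$, there are at least $b(K,x)$ of them. ∎

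### S.2 Proof of Theorem 3(ii)

We use induction on $K$. The case $K=1$ is as above, so let $K\ge2$ and let $c$ be a universal relation.

Let $A$ be a block of some partition in the support. Give label $K$ to $A$ and labels from $[K-1]$ to its complement. Take $\pi=((1-t)\tilde\pi,t)$, divide the relation by $t$, and let $t\downarrow0$. Only the terms having $A$ as a block survive, and they form a universal relation with $K-1$ labels on $I\setminus A$. There are at least $K!$ such terms. It therefore suffices to find an element that lies in $K+1$ distinct blocks across the support.

Suppose every element lies in at most $K$ distinct blocks. Put $\mathcal F_0=\operatorname{supp}c$. At step $t$, pick $v_t\notin A_1\cup\dots\cup A_{t-1}$. Let $A_t$ be minimal under inclusion among the blocks containing $v_t$ in $\mathcal F_{t-1}$. Let $\mathcal F_t$ consist of the members of $\mathcal F_{t-1}$ that have $A_t$ as a block. The process ends with a single partition $\sigma=\{A_1,\dots,A_m\}$.

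Any other block $A$ containing $v_t$ in $\mathcal F_{t-1}$ avoids $A_1,\dots,A_{t-1}$ and is not contained in $A_t$. So it meets some $A_{t'}$ with $t'>t$. For each such $A$, record one such $t'$. At most $K-1$ indices are recorded for each $t$. We can therefore label $A_m,\dots,A_1$ in this order so that each $A_t$ differs in label from all blocks recorded for it.

Under this labeling, a compatible member of $\mathcal F_{t-1}$ must belong to $\mathcal F_t$. Hence $\sigma$ is the only compatible partition in the support. Taking $\pi$ with positive entries gives $c_\sigma=0$, a contradiction. ∎

### S.3 Recovering the Profiles

**Lemma 2.** *Let $\theta,\theta'$ be admissible and $\delta$-separated, with $K,K'\le\bar K$ and all entries of $\alpha,\alpha'$ in $[a,1/a]$. For any $q\ge3$, put $\epsilon=\delta^{-q}\Delta_q(P_\theta,P_{\theta'})$. There are $\epsilon_0,L>0$, depending only on $(\bar K,a,q)$, with the following property. If $\epsilon\le\epsilon_0$, then $K=K'$ and, after one permutation of the profiles, each of*

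$$
\|\alpha-\alpha'\|_1,\quad \|\lambda_{v,k}-\lambda'_{v,k}\|,\quad |w(u\sim v)-w'(u\sim v)|,\quad
\Big\|\sum_{\sigma}\{(w-w')|_S\}(\sigma)\,Q^\alpha_\sigma\Big\|_1
$$

*is at most $L\epsilon$, for all $u,v,k$ and all $|S|\le q$.*

*Proof.* All implied constants depend only on $(\bar K,a,q)$, and $\epsilon$ is taken small enough at each step. Primes denote quantities under $\theta'$.

*Step 1: testing the observations.* By $\delta$-separation and the Hahn–Banach theorem in $L^1(\sum_k\lambda_{v,k})$, there is an $\mathbb R^K$-valued function $R_v$ with entries bounded by $1/\delta$ and $\int R_v\,d\lambda_{v,k}=e_k$. Let $M_v$ be the $K\times K'$ matrix with columns $\int R_v\,d\lambda'_{v,k}$. Let $J_S$ be the law of $z_S$, viewed as a tensor. Integrating $\bigotimes_{v\in S}R_v$ under both models gives

$$
\Big(\bigotimes_{v\in S}M_v\Big)J'_S=J_S+O(\epsilon),\qquad |S|\le q.\tag{3}
$$

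Put $D=\operatorname{diag}(\eta)$. The second moments of the Dirichlet law give, for $u\ne v$,

$$
J_{uv}=\rho_{uv}D+(1-\rho_{uv})\eta\eta^\top,\qquad
\rho_{uv}=\frac{1+\alpha_0\,w(u\sim v)}{1+\alpha_0}.\tag{4}
$$

The matrix $D^{-1/2}J_{uv}D^{-1/2}$ has eigenvalue $1$ once and $\rho_{uv}$ with multiplicity $K-1$. So $J_{uv}$ has a bounded inverse, and $\det J_{uv}=\rho_{uv}^{K-1}\det D$.

By (3), the matrix $W_{uv}=M_uJ'_{uv}M_v^\top$ equals $J_{uv}+O(\epsilon)$ and is invertible. Hence $K\le K'$. Exchanging the two models gives $K=K'$, and every $M_v$ is invertible.

*Step 2: fixing the scale.* Given $u$, choose a companion $v$ under $\theta$ and a companion $r\ne v$ under $\theta'$. This is possible by (A2). Then

$$
J_{uv}=D,\quad J_{rv}=J_{ru},\qquad J'_{ru}=D',\quad J'_{rv}=J'_{uv}.
$$

Consequently

$$
M_uD'M_u^\top=W_{uv}W_{rv}^{-1}W_{ru}=J_{uv}J_{rv}^{-1}J_{ru}+O(\epsilon)=D+O(\epsilon).\tag{5}
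$$

Thus $M_u$ and its inverse are bounded, and $U_u=D^{-1/2}M_u(D')^{1/2}$ satisfies $U_uU_u^\top=\mathrm{Id}+O(\epsilon)$.

Take absolute determinants in $W_{uv}=J_{uv}+O(\epsilon)$ and use (5). This gives $\rho'_{uv}=\rho_{uv}+O(\epsilon)$ for all pairs. Under (A3b) we have $\min_{u\ne v}\rho_{uv}=1/(1+\alpha_0)$, and likewise for $\theta'$. So under either version of (A3), $\alpha_0'=\alpha_0+O(\epsilon)$. By (4),

$$
w'(u\sim v)=w(u\sim v)+O(\epsilon).\tag{6}
$$

*Step 3: fixing the rotation.* Now let $v,r$ be two companions of $u$ under $\theta$. By (6), the three labels agree with probability $1-O(\epsilon)$ under $\theta'$. Therefore $M_uD'M_v^\top=D+O(\epsilon)$. Comparison with (5) gives $M_v=M_u+O(\epsilon)$, and likewise $M_r=M_u+O(\epsilon)$.

Let $m_k$ be row $k$ of $M_u$. Take slice $k$ of (3) for $S=\{u,v,r\}$ and multiply by $D^{-1/2}$ on both sides. This yields

$$
U_u\operatorname{diag}(m_k)U_u^\top=e_ke_k^\top+O(\epsilon).
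$$

Hence $\operatorname{diag}(m_k)=oo^\top+O(\epsilon)$, where $o=U_u^\top e_k$ has squared length $1+O(\epsilon)$. The off-diagonal entries show that all but the largest coordinate of $o$ are $O(\epsilon)$. Thus $m_k$ is within $O(\epsilon)$ of a standard basis vector. As $M_u^{-1}$ is bounded, $M_u=\Sigma_u+O(\epsilon)$ for a permutation matrix $\Sigma_u$.

*Step 4: aligning the labels.* By (5), $\Sigma_u\eta'=\eta+O(\epsilon)$ for every $u$. Substitute this and (4) into $W_{uv}=J_{uv}+O(\epsilon)$. Since $\rho_{uv}$ is bounded below, we obtain $\Sigma_uD'\Sigma_v^\top=D+O(\epsilon)$. This forces $\Sigma_u=\Sigma_v$ for all pairs.

Relabel so that this permutation is the identity. Then $\alpha'=\alpha+O(\epsilon)$, and (3) gives $J'_S=J_S+O(\epsilon)$. Since $Q^\alpha_\sigma$ is Lipschitz in $\alpha$ on $[a,1/a]^K$, the fourth bound follows.

Finally, write $\Lambda_u$ for the row of measures $(\lambda_{u,k})_k$. The vector measure $\mathbb E\{\mathbb 1(y_u\in\cdot)R_v(y_v)^\top\}$ equals $\Lambda_uJ_{uv}$ under $\theta$ and $\Lambda'_uJ'_{uv}M_v^\top$ under $\theta'$. These differ by $O(\epsilon)$ in total variation. As $J'_{uv}M_v^\top=J_{uv}+O(\epsilon)$ and $J_{uv}^{-1}$ is bounded, $\Lambda_u'=\Lambda_u+O(\epsilon)$. ∎

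Any two admissible parameters meet the hypotheses for some $\bar K,a,\delta$. Taking $q=N$ shows that $P_\theta=P_{\theta'}$ implies, after relabeling,

$$
(K,\alpha,\Lambda)=(K',\alpha',\Lambda'),\qquad w(u\sim v)=w'(u\sim v)\ \text{ for all }u,v,\qquad \sum_\sigma(w-w')(\sigma)\,Q^\alpha_\sigma=0.\tag{7}
$$

### S.4 Proofs of Theorems 1 and 2

**Lemma 3.** *Let $c:\Pi(V)\to\mathbb R$ have $s\ge1$ nonzero terms. There is a set $S$ with $|S|\le2\lfloor\log_2s\rfloor$ on which some partition in the support has a restriction different from those of all the others. The set $S$ avoids every block shared by all these partitions. Moreover,*

$$
\|c\|_1\le(2^s-1)\max_{|S|\le2\lfloor\log_2s\rfloor}\big\|c|_S\big\|_1 .
$$

*Proof.* While at least two partitions remain, choose a pair that is joined in some but not all of them, and keep the smaller of the two classes. One partition remains after at most $\lfloor\log_2s\rfloor$ steps. Let $S$ be the union of the chosen pairs. No chosen pair meets a shared block.

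If $\mu$ is the displayed maximum, the isolated coefficient has absolute value at most $\mu$. Removing it leaves a function whose marginals on sets of that size have norm at most $2\mu$. Repeating gives $\|c\|_1\le\mu(1+2+\dots+2^{s-1})$. ∎

*Proof of Theorem 1.* Suppose $c=w-w'\ne0$. By (7), $c$ is a relation with at most $C+C'$ terms. In case (i) this contradicts Theorem 3(i).

In case (ii), the pair probabilities in (7) show that the common blocks of $\theta$ are also common blocks of $\theta'$. Lemma 3 gives a set $S$ outside them with $c|_S\ne0$, and $|S|$ is at most the number of common blocks. For a labeling $\zeta$ of $S$, put

$$
g_\zeta(\pi)=\sum_\sigma(c|_S)(\sigma)\,Q_\sigma(\zeta\mid\pi).
$$

This polynomial has degree at most $|S|$. Given $\pi$, the labels of the common blocks are independent draws from $\pi$, independent of $z_S$. Prescribe the labels of up to $|S|$ common blocks, prescribe $z_S=\zeta$, and sum the relation over all remaining labels. We find $\mathbb E\{f(\pi)g_\zeta(\pi)\}=0$ for every monomial $f$ of degree at most $|S|$.

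Hence $\mathbb E\,g_\zeta^2=0$, and $g_\zeta$ vanishes on the simplex. So $c|_S$ is a universal relation with fewer than $(K+1)!$ terms, contradicting Theorem 3(ii). ∎

*Proof of Theorem 2.* The coefficients of a relation sum to zero. Its normalized positive and negative parts are therefore distinct laws $w,w'$ with the same label distribution. Replacing each element of $I$ by a site of three observations ensures (A2). It remains to construct the relations.

(i) Let $|I|=K+1$. When the entries of $\alpha$ are equal, each $Q^\alpha_\sigma$ is invariant under permutations of the labels. Invariant functions on $[K]^I$ form a space whose dimension is the number of partitions of $I$ into at most $K$ blocks, namely $B_{K+1}-1$. So a relation exists. By Theorem 3(i), it uses all $B_{K+1}$ partitions.

(ii) Apply (i) with $K+1$ labels and Dirichlet parameter $(1,\dots,1)$ to get a relation $c$ with $B_{K+2}$ terms. Let $\alpha=(1,\dots,1)\in\mathbb R^K$. Merging two labels shows that $c$ is a relation for $\alpha+e_k$, for each $k\in[K]$. Add a new element $*$ as a singleton block to every partition. Since

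$$
Q^\alpha_{\sigma\cup\{\{*\}\}}(z,\,z_*=k)=\eta_kQ_\sigma^{\alpha+e_k}(z),
$$

we obtain a relation for $\alpha$, and (A3b) holds.

(iii) Take elements $u_1,\dots,u_{K+1},v_1,\dots,v_{K+1}$. For a permutation $\phi$ of $[K+1]$, let $\sigma_\phi$ have blocks $\{u_i,v_{\phi(i)}\}$. Then

$$
\sum_\phi\operatorname{sgn}(\phi)\,Q_{\sigma_\phi}(z\mid\pi)=\det\big(\pi_{z_{u_i}}\mathbb 1\{z_{u_i}=z_{v_j}\}\big)_{i,j}=0,
$$

because two of the $u_i$ have the same label and give equal rows. The identity holds for each $\pi$, so it persists when common blocks are added. The elements $u_1,u_2$ are never joined, so (A3b) holds. ∎

### S.5 Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* (i) By (7), it suffices to rule out a relation $c$ supported on connected partitions. Choose $\sigma\in\operatorname{supp}c$ with no proper refinement in the support. Contracting its blocks gives a minor of $\Gamma$. Color this minor properly with $K$ colors, and let $z$ be the induced labeling.

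A connected set on which $z$ is constant lies inside one block of $\sigma$. Every compatible partition in the support therefore refines $\sigma$, and so equals $\sigma$. This gives $c_\sigma=0$, a contradiction. Minors of forests are 2-colorable. Minors of planar graphs are planar, hence 4-colorable (Appel and Haken, 1977).

(ii) Let the grid have $T$ columns. Put the first row in one block, and put all rows after the second in another. Each site in the second row joins one of these two blocks or is left free. Two adjacent free sites may be joined or separated. These choices give distinct connected partitions, and the two outer blocks are never merged.

Let $h_T$ and $f_T$ count the choices whose last site is attached and free, respectively. Then

$$
h_{T+1}=2h_T+2f_T,\qquad f_{T+1}=h_T+2f_T,
$$

so the number of partitions is of order $(2+\sqrt2)^T$. Their label distributions lie in a space of dimension $K^{T+2}\le3^{T+2}$. For large $T$ a relation exists for every $\alpha$. It yields two admissible parameters as in the proof of Theorem 2.

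(iii) For $K\le5$, every graph without a complete minor on $K+1$ vertices is $K$-colorable. This is due to Hadwiger (1943) for $K\le3$, to Wagner (1937) together with the four color theorem for $K=4$, and to Robertson, Seymour and Thomas (1993) for $K=5$. The hypothesis passes to minors, so (i) gives sufficiency.

Conversely, suppose such a minor exists. Since $\Gamma$ is connected, its $K+1$ branch sets can be enlarged to cover all sites. Every union of branch sets is then connected. The relation in Theorem 2(i), applied to the branch sets, gives non-identifiability. ∎

*Proof of Corollary 1.* Change-point models satisfy (A2) and (A3b). Symptoms $j,j'$ belong to the same group exactly when $w\{(j,1)\sim(j',1)\}=1$. By (7), two such models with the same data law have the same groups. Take one site for each group at each visit, and join consecutive visits within a group. Both models are connected for this forest, so Theorem 4(i) applies. The partition determines the cut-points. ∎

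### S.6 Proof of Theorem 5

(i) Put $\epsilon=\delta^{-q}\Delta_q(P_\theta,P_{\theta'})$. Since $\ell$ is bounded on $\Theta$, we may assume $\epsilon\le\epsilon_0$. Lemma 2 gives $K=K'$ and controls $\alpha$ and $\Lambda$.

The difference $c=w-w'$ has fewer than $B_{K+1}$ terms, and so does each $c|_S$. For $|S|\le q$ there are finitely many possible supports up to renaming the elements of $S$. Theorem 3(i) and compactness of $[a,1/a]^K$ therefore give $\kappa>0$, depending only on $(\bar K,a,q)$, such that

$$
\Big\|\sum_\sigma(c|_S)(\sigma)\,Q_\sigma^\alpha\Big\|_1\ge\kappa\,\big\|c|_S\big\|_1 .
$$

By Lemma 2, $\|c|_S\|_1=O(\epsilon)$ for all $|S|\le q$. Since $c$ has at most $2\bar C$ terms and $2\lfloor\log_2(2\bar C)\rfloor=q$, Lemma 3 gives $\|c\|_1=O(\epsilon)$.

(ii) The marginals of order at most $q$ have at most $q(Nd)^q$ cells in total. Hoeffding's inequality and a union bound give

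$$
\Delta_q(\widehat P,P_\theta)\le L\sqrt{\log(N/\gamma)/n}
$$

with probability at least $1-\gamma$. Also $\Delta_q(P_{\widehat\theta},P_\theta)\le2\Delta_q(\widehat P,P_\theta)+n^{-1/2}$. Now apply (i). The exact recovery statement follows from the definition of $\ell$.

(iii) Put $m=q/2$. Form $m$ pairs of sites, each site containing three observations, and put all remaining observations in one common block. For $\xi\in\{0,1\}^m$, let $\sigma_\xi$ merge pair $l$ if $\xi_l=1$ and keep its two sites separate otherwise. Let $w$ and $w'$ be uniform on the partitions with even and odd $\sum_l\xi_l$, respectively. Each has $2^{m-1}\le\bar C$ subpopulations.

Take $\alpha=(1,\dots,1)$. Let $\lambda_{v,k}$ be the mixture of the uniform law on $[K]$, with weight $1-2\delta$, and the point mass at $k$, with weight $2\delta$. If $y=\sum_kx_k\lambda_{v,k}$, then $\sum_ky_k=\sum_kx_k$, so $2\delta\|x\|_1\le\|y\|_1+|\sum_ky_k|\le2\|y\|_1$. Both parameters therefore belong to $\Theta$.

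Condition on $\pi$. The common block is independent of the pairs and has the same law in both models. On the pairs, the difference between the two laws is

$$
2^{1-m}\bigotimes_{l=1}^m\big(P_l^{\rm separate}-P_l^{\rm merged}\big).
$$

Up to sign, each entry of a factor is the covariance, under a label drawn from $\pi$, of two site probabilities. Each site probability varies by $O(\delta)$ across labels, so the entry is $O(\delta^2)$. The difference is thus $O(\delta^{2m})$ entrywise, while every cell has probability at least $(2K)^{-6m}$.

The conditional $\chi^2$ divergence is therefore $O(\delta^{4m})$, uniformly in $\pi$. By convexity, $\mathrm{KL}(P_\theta\|P_{\theta'})\le L\delta^{2q}$. A test with both error probabilities at most $1/4$ requires total variation distance at least $1/2$ between the $n$-fold products. Pinsker's inequality then gives $nL\delta^{2q}\ge1/2$. ∎
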